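# Generic Attainment of Convex Pareto Fronts and a Critical Exponent for the Hausdorff Well-posedness of Benson Efficient Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems with $m\ge2$ objectives, given by a bounded, continuous, cone-convex map on a closed bounded convex subset of a separable Banach space. A linear perturbation of the objective is regarded as an uncertain scenario. First, we show that the Radon–Nikodým property characterizes the spaces in which every such problem, for a residual set of scenarios, has each point of its Pareto front attained by exactly one solution. This holds for every $m$. Then we prove that in $\ell^p$ with $1\le p<(m+1)/(m-1)$, these problems are Hausdorff well-posed for exact Benson efficient solutions for a residual set of scenarios. Finally, for $(m+1)/(m-1)<p<\infty$, we construct an equivalent norm on $\ell^p$ over whose unit ball every problem with $m$ linearly independent continuous linear objectives is ill-posed. Well-posedness at $p=(m+1)/(m-1)$ is not settled here.

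**Keywords** Uncertain vector optimization · Benson efficient solution · Stability · Well-posedness · Variational principle · Radon–Nikodým property

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31 · 46B22

## 1 Introduction

The solution of a vector optimization problem is a whole set of compromises. Its qualitative theory therefore asks whether all efficient outcomes are attained, whether the solution set depends continuously on the data, and whether approximate solutions are close to exact ones. These questions are delicate for properly efficient solutions, such as those of Benson [4], which need not form a closed set. The usual answers rest on compactness, coercivity or growth conditions; see [3, 7].

Recently, Anh, Thuy and Zhao [1] introduced Benson efficient solutions attached to a given scenario of an uncertain problem and to a free disposal set $D$. They studied the semicontinuity of the solution maps and Hausdorff well-posedness. Their stability results require a compact feasible set and take $D=d_0+K$, where $d_0$ is an interior point of the ordering cone $K$. The first assumption excludes the balls of every infinite-dimensional space. The second builds a fixed tolerance into the solution concept. It is natural to ask whether both can be dropped for a *typical* scenario.

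For one objective, the answer is Stegall's variational principle [22]. On a closed bounded set in a space with the Radon–Nikodým property (RNP), a generic linear perturbation of a bounded lower semicontinuous function gives existence, uniqueness and well-posedness together. The vector-valued principles in [11] and the genericity results of Rocca [21] concern well-posedness at one efficient solution, as in the definition of Dentcheva and Helbig [8]. Whole Pareto sets under generic linear perturbations were studied in [13] for smooth strongly convex problems in finite dimensions. The difficulty in general is that one perturbation must serve a continuum of scalar problems.

Motivated by these observations, we consider a bounded, continuous, $K$-convex map into $\mathbb R^m$, $m\ge2$, on a closed bounded convex subset of a separable Banach space. We find that the conclusions of Stegall's principle then separate.

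- Existence and uniqueness along the whole front are generic for all such problems exactly when the space has the RNP, whatever $m$ is (Theorem 3.1).
- Hausdorff well-posedness for exact Benson efficient solutions is generic if the feasible set is compact, or if the space has a predual that is asymptotically smooth of power $q>(m+1)/2$ (Theorem 4.1). This covers $\ell^p$ for $1\le p<(m+1)/(m-1)$.
- For $(m+1)/(m-1)<p<\infty$, a single equivalent unit ball of $\ell^p$ makes every continuous linear problem of rank $m$ ill-posed (Theorem 5.1).

The first result also shows that a separable space with the RNP cannot be a counterexample of Read's type [19] to the existence of proximinal subspaces of codimension two. Thresholds linking asymptotic smoothness to the dimension of the range occur in the differentiability theory of Lindenstrauss, Preiss and Tišer [16], which suggested looking for one here.

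The paper is organized as follows. Sect. 2 contains the definitions and the published results that we use. Sect. 3 treats attainment, Sect. 4 treats stability and well-posedness, and Sect. 5 constructs the ill-posed problems. Concluding remarks are given in Sect. 6.

## 2 Preliminaries

Let $\mathbb X\ne\{0\}$ be a real separable Banach space with closed unit ball $B_{\mathbb X}$. Let $m\ge2$, and let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. We write $y\le y'$ if $y'-y\in K$. The dual cone is $K^*$, and $K^\#=\operatorname{int}K^*$ is the set of functionals that are positive on $K\setminus\{0\}$. Fix $k_0\in\operatorname{int}K$ and put
$$\Delta:=\{\tau\in K^*:\tau(k_0)=1\},\qquad \|y\|:=\max_{\tau\in\Delta}|\tau(y)|.$$
Thus $\|y\|\le t$ means $-tk_0\le y\le tk_0$. The Euclidean norm is denoted by $|\cdot|$. For $S,S'\subset\mathbb X$, let $\operatorname{exc}(S,S'):=\sup_{x\in S}\operatorname{dist}(x,S')$.

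The scenario space $\mathbb U$ is the Banach space of bounded linear maps $\theta:\mathbb X\to\mathbb R^m$. Elements of $\mathbb X^*$ and $\mathbb U$ act on $\mathbb X^{**}$ by their weak\* continuous extensions. A set is *residual* if it contains a dense $G_\delta$ set. We consider
$$(\mathrm{UVOP})_\theta\qquad\min_{x\in\Omega}\ \zeta_\theta(x):=\zeta(x)+\theta x$$
under the following standing assumptions.

($\mathcal A1$) $\Omega$ is a nonempty closed convex subset of $RB_{\mathbb X}$ for some $R>0$.

($\mathcal A2$) $\zeta:\Omega\to\mathbb R^m$ is bounded and continuous, and it is $K$-convex, that is, $\{(y,x):x\in\Omega,\ \zeta(x)\le y\}$ is convex.

For any bounded map $\xi:\Omega\to\mathbb R^m$ and $\delta\ge0$, set
$$A(\xi):=\operatorname{cl}\xi(\Omega)+K,\qquad W(\xi,\delta):=\{x\in\Omega:\xi(x)-\delta k_0\notin\operatorname{int}A(\xi)\}.$$
The Pareto front, that is, the set of minimal points of $A(\xi)$, lies in $\operatorname{bd}A(\xi)$. Directly from the definitions,
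$$\operatorname{int}A(\xi)=\xi(\Omega)+\operatorname{int}K,\tag{1}$$
$$W(\xi',\delta)\subset W(\xi,\delta+2\|\xi-\xi'\|_\infty).\tag{2}$$
If $\xi$ is $K$-convex, then $A(\xi)$ is closed and convex, and each of its boundary points minimizes some $\tau\in\Delta$ over it.

**Definition 2.1** For $\varepsilon\ge0$, a point $x_0\in\Omega$ is an *$\varepsilon$-Benson efficient solution*, written $x_0\in\mathrm{BEff}(\xi,\varepsilon)$, if
$$\operatorname{clcone}\big(\xi(\Omega)-\xi(x_0)+\varepsilon k_0+K\big)\cap(-K)=\{0\}.$$

For $\xi=\zeta_\theta$, this is [1, Definition 5.1] with the single scenario $\theta$ and $D=K$.

**Definition 2.2** The problem with objective $\xi$ is called

(a) *uniquely attained* if for every $b\in\operatorname{bd}A(\xi)$ there is exactly one $x\in\Omega$ with $\xi(x)\le b$;

(b) *Hausdorff well-posed* if $\mathrm{BEff}(\xi,0)\neq\emptyset$ and $\operatorname{exc}(\mathrm{BEff}(\xi,\varepsilon),\mathrm{BEff}(\xi,0))\to0$ as $\varepsilon\downarrow0$;

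(c) *Hausdorff stable* if $\mathrm{BEff}(\xi,0)\ne\emptyset$ and the following hold whenever $\|\xi_n-\xi\|_\infty\to0$ and $0\le\varepsilon_n\to0$:

- $\operatorname{exc}(\mathrm{BEff}(\xi_n,\varepsilon_n),\mathrm{BEff}(\xi,0))\to0$;
- $\operatorname{exc}(\mathrm{BEff}(\xi,0),\mathrm{BEff}(\xi_n,\varepsilon_n))\to0$, provided that for each $n$ either $\varepsilon_n>0$ or $\xi_n(\Omega)+K$ is closed.

**Remark 2.1** (i) In a uniquely attained problem, $\xi(\Omega)+K=A(\xi)$. Hence $\tau\circ\xi$ attains its minimum for every $\tau\in K^*$. Moreover, every weakly efficient solution is efficient.

(ii) Hausdorff stability implies well-posedness in the parametric sense of [1, Definition 5.2], for every parametrization that is continuous in the uniform norm.

(iii) The closedness condition in (c) is automatic if $\Omega$ is weakly compact and $\xi_n$ satisfies ($\mathcal A2$), because the sublevel sets are then weakly compact. In that case, (c) gives Hausdorff continuity of the exact solution map at $\xi$.

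**Lemma 2.1** *Let $\xi:\Omega\to\mathbb R^m$ be bounded and $\varepsilon\ge0$.*

(a) *$\mathrm{BEff}(\xi,\varepsilon)\subset W(\xi,\varepsilon)$.*

(b) *Let $\varphi:\mathbb R^m\to\mathbb R$ be sublinear and negative on $-K\setminus\{0\}$. If $\varphi(\xi(z)-\xi(x_0)+\varepsilon k_0)\ge0$ for all $z\in\Omega$, then $x_0\in\mathrm{BEff}(\xi,\varepsilon)$.*

(c) *Assume that $\varepsilon>0$ or that $\xi(\Omega)+K$ is closed. For all $x\in\Omega$ and $\sigma>0$, there is $x'\in\mathrm{BEff}(\xi,\varepsilon)$ with $\xi(x')\le\xi(x)+\sigma k_0$.*

*Proof* Statement (a) follows from (1). For (b), note that $\varphi(y)\le\varphi(y+k)+\varphi(-k)\le\varphi(y+k)$ for $k\in K$. Hence $\varphi\ge0$ on the closed cone in Definition 2.1.

For (c), fix $\tau_0\in K^\#\cap\Delta$ and $\lambda>0$ with $\lambda\operatorname{diam}\xi(\Omega)\le\sigma/2$. Put
$$\varphi(y):=\max_{\tau\in\Delta}\tau(y)+\lambda\tau_0(y),\qquad g(z):=\varphi(\xi(z)-\xi(x)).$$
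Choose $x'$ with $g(x')\le\inf_\Omega g+\min\{\varepsilon,\sigma/2\}$. This is also possible for $\varepsilon=0$, since $\varphi$ is monotone and the compact set $\operatorname{cl}\xi(\Omega)$ then lies in $\xi(\Omega)+K$. For all $z\in\Omega$,
$$\varphi(\xi(z)-\xi(x')+\varepsilon k_0)\ge g(z)-g(x')+(1+\lambda)\varepsilon\ge0,$$
so (b) applies. Finally, $g(x')\le g(x)+\sigma/2=\sigma/2$ gives $\xi(x')\le\xi(x)+\sigma k_0$. □

A *slice* of a set is its nonempty intersection with an open half-space. A *denting point* is a point that lies in slices of arbitrarily small diameter.

**Lemma 2.2** *The following statements are known.*

(a) (Ewald–Larman–Rogers [10]) *Let $Q\subset\mathbb R^{m+1}$ be closed and convex. For almost every $a\in\mathbb R^m$, the boundary of $Q$ contains no nondegenerate segment parallel to $(-a,1)$.*

(b) (Borwein–Preiss [5]) *Let $\Phi$ be a bounded continuous function on a Banach space, $q\ge1$ and $\eta>0$. There are a point $f$ with $\|f\|<\eta$, a bounded sequence $(f_i)$ and summable numbers $\lambda_i\ge0$ such that $f$ maximizes $\Phi-\sum_i\lambda_i\|\cdot-f_i\|^q$.*

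(c) (Phelps [18]) *If $\mathbb X$ has the RNP, every nonempty closed bounded convex subset of $\mathbb X$ is the closed convex hull of its denting points.*

(d) (Bourgain–Stegall; see [6, Sect. 3.5]) *If the separable space $\mathbb X$ lacks the RNP, it contains a nonempty closed bounded convex set on which only a meager set of functionals attain their minimum.*

Statement (a) is proved in [10] for convex bodies. The unbounded case follows by intersecting with balls, and the case of empty interior is immediate.

## 3 Attainment Conditions for Pareto Fronts

Write $A_\theta:=A(\zeta_\theta)$. Let $\mathcal C\subset\mathbb R^m\times\mathbb X^{**}$ be the weak\* closed convex hull of $\{(\zeta(x),x):x\in\Omega\}$. This set is weak\* compact. With $\pi_\theta(y,x^{**}):=y+\theta x^{**}$, we have
$$A_\theta=\pi_\theta(\mathcal C)+K.\tag{3}$$
We consider the set of relaxed solutions
$$\mathcal W(\theta):=\{c\in\mathcal C:\pi_\theta c\notin\operatorname{int}A_\theta\}.$$
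By (1),
$$\{(\theta,b):b\notin\operatorname{int}A_\theta\}\ \text{ is closed in }\mathbb U\times\mathbb R^m.\tag{4}$$

The first lemma gives uniqueness. Its finite-dimensional prototype is Zalgaller's theorem on shadow boundaries [24].

**Lemma 3.1** *Let $f\in\mathbb X^*$. The following holds for a residual set of $\theta\in\mathbb U$. If $b\notin\operatorname{int}A_\theta$ and $c_i=(y_i,x_i^{**})\in\mathcal C$ satisfy $\pi_\theta c_i\le b$ for $i=1,2$, then $f(x_1^{**})=f(x_2^{**})$.*

*Proof* For $l\in\mathbb N$, let $Z_l$ be the set of $\theta$ for which such $b,c_1,c_2$ exist with $\|b\|\le l$ and $|f(x_1^{**}-x_2^{**})|\ge1/l$. It is closed by (4) and compactness. We show that its interior is empty.

Fix $\theta$ and consider the closed convex set
$$Q:=\{(\pi_\theta c+k,\ f(x^{**})):c=(y,x^{**})\in\mathcal C,\ k\in K\}\subset\mathbb R^{m+1}.$$
For $a\in\mathbb R^m$, put $\theta_a:=\theta+f(\cdot)a$. By (3), the open map $(y,t)\mapsto y+ta$ sends $Q$ onto $A_{\theta_a}$. If $\theta_a\in Z_l$, it sends two distinct points of $Q$ to the same point $b\notin\operatorname{int}A_{\theta_a}$. The segment joining them lies in $\operatorname{bd}Q$ and is parallel to $(-a,1)$. By Lemma 2.2(a), $\theta_a\notin Z_l$ for arbitrarily small $a$. □

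The next lemma removes a whole convex set of relaxed solutions from the front with one perturbation. This is why the number of objectives plays no role in this section.

**Lemma 3.2** *Let $M\subset\mathbb X^{**}$ be nonempty, weak\* compact and convex, with $\operatorname{dist}(M,\mathbb X)>0$. Then the set*
$$\{\theta\in\mathbb U:\mathcal W(\theta)\cap(\mathbb R^m\times M)=\emptyset\}$$
*is open and dense.*

*Proof* Its complement is closed by (4) and compactness. Fix $\theta\in\mathbb U$, $s>0$ and $0<\rho<\operatorname{dist}(M,\mathbb X)$. Since $\zeta_\theta(\Omega)$ is totally bounded, there is a finite set $F\subset\Omega$ with
$$A_\theta\subset\zeta_\theta(F)-\tfrac{s\rho}2k_0+K.$$
The set $\operatorname{span}F+\rho B_{\mathbb X^{**}}$ is weak\* closed, convex and disjoint from $M$. Separation gives $f\in\mathbb X^*$ with $\|f\|=1$, $f=0$ on $F$, and $f\ge\rho$ on $M$.

Put $\theta':=\theta+sf(\cdot)k_0$. Then $\|\theta'-\theta\|=s$, and $\zeta_{\theta'}=\zeta_\theta$ on $F$. For $c\in\mathcal C\cap(\mathbb R^m\times M)$,
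$$\pi_{\theta'}c\in A_\theta+s\rho k_0\subset\zeta_{\theta'}(F)+\tfrac{s\rho}2k_0+K\subset\operatorname{int}A_{\theta'}.$$
Hence $c\notin\mathcal W(\theta')$. □

The following lemma is a form of a theorem of Ghoussoub and Maurey [12], and the slicing idea is theirs. We include a proof of the form that we need.

**Lemma 3.3** *Assume that $\mathbb X$ has the RNP, and let $Y_0\subset\mathbb X^*$ be countable. There is a countable family $\mathcal M$ of weak\* compact convex subsets of $\mathbb X^{**}$, each at positive distance from $\mathbb X$, such that every $x^{**}\in RB_{\mathbb X^{**}}\setminus\bigcup\mathcal M$ agrees on $Y_0$ with some $x\in RB_{\mathbb X}$.*

*Proof* We may take $R=1$.

*Step 1: Slicing the ball.* Fix $n\in\mathbb N$ and put $r:=1/(2n)$. By transfinite recursion we choose $f_\alpha\in\mathbb X^*$ with $\|f_\alpha\|\le1/r$, and we set
$$B_\alpha:=\{x\in B_{\mathbb X}:f_\beta(x)\le1\text{ for all }\beta<\alpha\}\supset rB_{\mathbb X}.$$
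If $B_\alpha\ne rB_{\mathbb X}$, then by Lemma 2.2(c) it has a denting point outside $rB_{\mathbb X}$. So it has a slice $S_\alpha$ of diameter at most $1/n$ that misses $rB_{\mathbb X}$. After normalization, $S_\alpha=B_\alpha\cap\{f_\alpha>1\}$ with $\|f_\alpha\|\le1/r$.

The closed sets $B_\alpha$ decrease strictly. By separability, the recursion stops at a countable ordinal $\alpha_n$, where $B_{\alpha_n}=rB_{\mathbb X}$. Put $S_{\alpha_n}:=B_{\alpha_n}$.

*Step 2: The family $\mathcal M$.* Let $Y$ be a countable $\mathbb Q$-linear subspace of $\mathbb X^*$ containing $Y_0$, the functionals $f_\alpha$ for all $n$, and a $1$-norming sequence for $\mathbb X$. Let $\mathcal M$ consist of the nonempty sets
$$\Big\{x^{**}\in B_{\mathbb X^{**}}:f_\beta(x^{**})\le1\ (\beta<\alpha),\quad f(x^{**})\ge\sup_{B_\alpha}f+\tfrac1j\Big\},$$
where $n,j\in\mathbb N$, $\alpha\le\alpha_n$ and $f\in Y$.

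Suppose that $x^{**}$ belongs to this set and that $\|x-x^{**}\|=\delta$ for some $x\in\mathbb X$. Then $x/(1+\delta/r)\in B_\alpha$, so
$$f(x^{**})\le\sup_{B_\alpha}f+2\delta\|f\|/r.$$
Thus $\delta\ge r/(2j\|f\|)$, and the set is at positive distance from $\mathbb X$.

*Step 3: Points outside $\bigcup\mathcal M$.* Let $x^{**}\in B_{\mathbb X^{**}}\setminus\bigcup\mathcal M$ and fix $n$. Let $\alpha$ be the least index with $f_\alpha(x^{**})>1$, or $\alpha_n$ if there is none. Then $f(x^{**})\le\sup_{B_\alpha}f$ for all $f\in Y$. By continuity, this extends to the real span of $Y$.

We claim that $f(x^{**})\in\operatorname{cl}f(S_\alpha)$ for each $f\in Y$. This is clear if $\alpha=\alpha_n$. Otherwise, separation in $\mathbb R^2$ shows that $(f(x^{**}),f_\alpha(x^{**}))$ is a limit of points $(f(z),f_\alpha(z))$ with $z\in B_\alpha$. These points $z$ eventually lie in $S_\alpha$, which proves the claim.

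Hence any $x_n\in S_\alpha$ satisfies $|f(x^{**}-x_n)|\le\|f\|/n$ for all $f\in Y$. Since $Y$ is norming, $(x_n)$ is a Cauchy sequence. Its limit agrees with $x^{**}$ on $Y$. □

We can now state the main result of this section.

**Theorem 3.1** *Fix $m$ and $K$. For a separable Banach space $\mathbb X$, the following are equivalent.*

(a) *$\mathbb X$ has the RNP.*

(b) *Whenever ($\mathcal A1$) and ($\mathcal A2$) hold, $(\mathrm{UVOP})_\theta$ is uniquely attained for a residual set of $\theta\in\mathbb U$.*

*Proof* (a)⇒(b). The set $\mathcal E:=\{(y,x):x\in\Omega,\ \zeta(x)\le y\}$ is closed and convex in a separable space. So it is the intersection of countably many closed half-spaces. Let $Y_0\subset\mathbb X^*$ be a countable set that separates the points of $\mathbb X$ and contains the $\mathbb X^*$-components of the functionals defining these half-spaces.

For $l\in\mathbb N$, let $\mathcal G_l$ be the set of $\theta$ such that, for each $(y,x^{**})\in\mathcal W(\theta)$, some $x\in\mathbb X$ agrees with $x^{**}$ on $Y_0$ and satisfies $\|\theta(x^{**}-x)\|\le1/l$.

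Fix $\theta_0\in\mathbb U$. Apply Lemma 3.3 to $Y_0$ together with the $m$ components of $\theta_0$, and apply Lemma 3.2 to each member of $\mathcal M$. For a residual set of $\theta$, every $(y,x^{**})\in\mathcal W(\theta)$ then admits $x\in RB_{\mathbb X}$ that agrees with $x^{**}$ on $Y_0$ and has $\theta_0x=\theta_0x^{**}$. Consequently,
$$\|\theta(x^{**}-x)\|\le2R\|\theta-\theta_0\|.$$
Thus $\mathcal G_l$ is residual in the ball of radius $1/(2Rl)$ about every $\theta_0$. By Banach's category theorem, a locally meager set is meager, so $\mathcal G_l$ is residual in $\mathbb U$.

Let $\theta$ belong to all the sets $\mathcal G_l$, and to the residual sets of Lemma 3.1 for all $f\in Y_0$. Take $b\in\operatorname{bd}A_\theta$. By (3), there is $c=(y,x^{**})\in\mathcal C$ with $\pi_\theta c\le b$, and then $c\in\mathcal W(\theta)$.

The point $x$ supplied by $\mathcal G_l$ does not depend on $l$, because $Y_0$ separates points. Hence $\theta x=\theta x^{**}$. The inequalities defining $\mathcal E$ hold on $\mathcal C$, so they hold at $(y,x)$. Therefore $x\in\Omega$ and
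$$\zeta_\theta(x)\le y+\theta x=\pi_\theta c\le b.$$
By Lemma 3.1, any two points of $\Omega$ satisfying $\zeta_\theta\le b$ agree on $Y_0$, and so they coincide.

(b)⇒(a). Suppose that $\mathbb X$ lacks the RNP. Take $\Omega$ from Lemma 2.2(d), $\zeta=0$, and a fixed $\tau\in\Delta$. If $(\mathrm{UVOP})_\theta$ is uniquely attained, then $\tau\circ\theta$ attains its minimum on $\Omega$. The map $\theta\mapsto\tau\circ\theta$ from $\mathbb U$ onto $\mathbb X^*$ is continuous and open, so such $\theta$ form a meager set. □

**Example 3.1** Let $\Omega=\{x\in\ell^1:x\ge0,\ \sum_ix_i=1\}$ and $\zeta(x)=(\sum_ix_i/i)\,k_0$. The problem with $\theta=0$ has no weakly efficient solution, and $\Omega$ is not weakly compact. Since $\ell^1$ has the RNP, Theorem 3.1 shows that the whole front is attained for a residual set of scenarios.

The theorem has a consequence that involves no order.

**Corollary 3.1** *Let $\mathbb X$ be an infinite-dimensional separable space with the RNP, and let $\Omega$ satisfy ($\mathcal A1$). For a residual set of $\theta\in\mathbb U$, the set $\theta(\Omega)$ is compact and each of its boundary points has exactly one preimage in $\Omega$. In particular, $\mathbb X$ has a closed subspace of codimension $m$ in which every point of $\mathbb X$ has a unique nearest point, and whose annihilator consists of norm-attaining functionals.*

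*Proof* Consider the countably many cones generated by closed Euclidean balls that have rational center and radius and miss the origin. Apply Theorem 3.1 with $\zeta=0$ to each of them, and intersect the residual sets.

A boundary point $b$ of $\operatorname{cl}\theta(\Omega)$ minimizes some $\tau\ne0$ over this set, and one of our cones $K$ has $\tau\in K^\#$. For that cone, $b\in\operatorname{bd}A_\theta$, and for $x\in\Omega$ the relation $\theta x\le b$ is equivalent to $\theta x=b$. So $b$ has exactly one preimage. The convex set $\theta(\Omega)$ thus contains the boundary of its compact closure, and hence equals that closure.

For the last statement, take $\Omega=B_{\mathbb X}$, a surjective $\theta$ in the residual set, and the subspace $\ker\theta$. Each coset of quotient norm one meets $B_{\mathbb X}$ exactly once. Each functional $\tau\circ\theta$ attains its norm because $\theta(B_{\mathbb X})$ is compact. □

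**Remark 3.1** Read [19] renormed $c_0$ so that it has no proximinal subspace of codimension two. Rmoutil [20] showed that the norm-attaining functionals of this space contain no two-dimensional subspace. By Corollary 3.1, neither can happen in an infinite-dimensional separable space with the RNP, for instance in a renorming of $\ell^1$. See [2, 14] for these questions.

## 4 Hausdorff Stability and Well-posedness of Benson Efficient Solutions

Stability in norm requires control of minimizing sequences. We use the following asymptotic smoothness assumption.

($\mathcal A3$) $\mathbb X=\mathbb V^*$ for a Banach space $\mathbb V$, and there are $q>(m+1)/2$ and $L>0$ such that
$$\limsup_n\|f+g_n\|^q\le\|f\|^q+L\sup_n\|g_n\|^q$$
for every $f\in\mathbb V$ and every weakly null sequence $(g_n)\subset\mathbb V$.

We regard $\mathbb V$ as a subspace of $\mathbb X^*$. A sequence $(x_n)$ is *minimizing* for $\xi$ if $x_n\in W(\xi,\delta_n)$ for some $\delta_n\to0$.

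**Lemma 4.1** *Assume ($\mathcal A1$)–($\mathcal A3$). For a residual set of $\theta\in\mathbb U$, every minimizing sequence for $\zeta_\theta$ has a norm convergent subsequence.*

*Proof* *Step 1: The set of such $\theta$ is a $G_\delta$.* Let $O_l$ be the set of $\theta$ such that, for some $\delta>0$, finitely many balls of radius $1/l$ cover $W(\zeta_\theta,\delta)$. This set is open by (2). If $\theta\in\bigcap_lO_l$, every minimizing sequence is totally bounded. If $\theta\notin O_l$, we can choose points $x_n\in W(\zeta_\theta,1/n)$ at mutual distances at least $1/l$. So the set in question is $\bigcap_lO_l$, and it remains to prove that it is dense.

*Step 2: A scalar function for the whole front.* Fix $\theta_0\in\mathbb U$ and $\eta>0$. Let $B$ be the open Euclidean unit ball of $\mathbb R^m$, and let $\mu$ be the standard Gaussian measure. For $g\in\mathbb V$, put
$$\xi_g:=\zeta_{\theta_0}-g(\cdot)k_0,\qquad E_g:=\xi_g(\Omega)+K+B,\qquad\Phi(g):=\mu(E_g).$$
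Rounding a convex set by a ball is a device from convex approximation [9]. We have $E_g\subset E_{g'}-R\|g-g'\|k_0$, and translates of $\mu$ vary continuously in total variation. Hence $\Phi$ is continuous.

By Lemma 2.2(b), some $f\in\mathbb V$ with $\|f\|<\eta$ maximizes $\Phi-\sum_i\lambda_i\|\cdot-f_i\|^q$. By ($\mathcal A3$) and the reverse Fatou lemma, there is a constant $C$ such that
$$\limsup_n\Phi(f+sg_n)\le\Phi(f)+Cs^q\tag{5}$$
for all $s>0$ and all weakly null sequences with $\|g_n\|\le2$. We show that the scenario $\theta_0-f(\cdot)k_0$ has the required property.

*Step 3: Test functionals.* Suppose that a minimizing sequence $(x_n)$ for $\xi_f$ has no convergent subsequence. Both $\mathbb V$ and $\mathbb V^*$ are separable. Passing to a subsequence, we may assume that, for some $\varepsilon>0$,
$$\xi_f(x_n)\to b\in\operatorname{bd}A(\xi_f),\qquad x_n\to x\ \text{weak*},\qquad\|x_n-x\|>\varepsilon.$$
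Choose $h_n\in B_{\mathbb V}$ with $h_n(x_n-x)>\varepsilon$. After a further extraction, $(h_n)$ is weakly Cauchy. Choose $k(n)\to\infty$ so slowly that $h_{k(n)}(x_n-x)\to0$. Then $g_n:=h_n-h_{k(n)}$ is weakly null, $\|g_n\|\le2$, and $\liminf_ng_n(x_n)\ge\varepsilon$.

*Step 4: The gain in measure.* Fix a small $s>0$. For each $z\in\Omega$ we have $\xi_{f+sg_n}(z)\to\xi_f(z)$. Also, $b-s\varepsilon k_0$ is a limit of points of $\xi_{f+sg_n}(x_n)+K$. Since $B$ is open, every point of $E_f\cup(b-s\varepsilon k_0+B)$ lies in $E_{f+sg_n}$ for all large $n$.

By convexity, $b$ minimizes some $\tau\in\Delta$ over $A(\xi_f)$. Hence $E_f\subset\{y:\tau(y)>\tau(b)-|\tau|\}$. Outside this half-space, the ball $b-s\varepsilon k_0+B$ has a cap of height $s\varepsilon/|\tau|$. The Gaussian measure of this cap is at least $cs^{(m+1)/2}$, where $c>0$ does not depend on small $s$. Fatou's lemma gives
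$$\liminf_n\Phi(f+sg_n)\ge\Phi(f)+cs^{(m+1)/2}.$$
Since $q>(m+1)/2$, this contradicts (5) for small $s$. □

**Theorem 4.1** *Let $\mathbb X$ be separable, and let ($\mathcal A1$) and ($\mathcal A2$) hold. Assume that $\Omega$ is compact or that ($\mathcal A3$) holds. Then, for a residual set of $\theta\in\mathbb U$, the problem $(\mathrm{UVOP})_\theta$ is uniquely attained and Hausdorff stable. In particular, it is Hausdorff well-posed.*

*Proof* Take $\theta$ such that all minimizing sequences for $\xi:=\zeta_\theta$ have convergent subsequences, and such that the conclusion of Lemma 3.1 holds for a countable separating family of functionals. These $\theta$ form a residual set, by Lemma 4.1 or by compactness of $\Omega$.

Let $b\in\operatorname{bd}A(\xi)$. There are $x_n\in\Omega$ with $\xi(x_n)\le b+k_0/n$. This sequence is minimizing, and any cluster point $x$ satisfies $\xi(x)\le b$. By Lemma 3.1 there is only one such $x$. So the problem is uniquely attained and $\xi(\Omega)+K$ is closed. Lemma 2.1(c) then gives $\mathrm{BEff}(\xi,0)\ne\emptyset$.

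We claim that, whenever $0\le\sigma_n\to0$,
$$(x_n)\text{ minimizing and }\ \xi(x_n')\le\xi(x_n)+\sigma_nk_0\quad\Longrightarrow\quad\|x_n-x_n'\|\to0.\tag{6}$$
Indeed, $(x'_n)$ is also minimizing. So every subsequence has a further subsequence along which $x_n\to x$ and $x_n'\to x'$. Then $\xi(x')\le\xi(x)\in\operatorname{bd}A(\xi)$, whence $x=x'$.

Now let $\delta_n:=\|\xi_n-\xi\|_\infty\to0$ and $\varepsilon_n\to0$. Any sequence $x_n\in\mathrm{BEff}(\xi_n,\varepsilon_n)$ is minimizing for $\xi$, by Lemma 2.1(a) and (2). Lemma 2.1(c) gives $x_n'\in\mathrm{BEff}(\xi,0)$ with $\xi(x_n')\le\xi(x_n)+k_0/n$. By (6), the first excess in Definition 2.2(c) tends to zero.

Conversely, take any $x_n\in\mathrm{BEff}(\xi,0)$. Under the proviso of Definition 2.2(c), Lemma 2.1(c) gives $x_n'\in\mathrm{BEff}(\xi_n,\varepsilon_n)$ with $\xi_n(x_n')\le\xi_n(x_n)+k_0/n$. Then (6) applies with $\sigma_n=2\delta_n+1/n$, so the second excess tends to zero. □

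The following examples show the scope of ($\mathcal A3$).

**Example 4.1** (i) For $\mathbb X=\ell^1$, take $\mathbb V=c_0$. Weakly null sequences satisfy $\limsup_n\|f+g_n\|\le\max\{\|f\|,\sup_n\|g_n\|\}$. So ($\mathcal A3$) holds for every $m$.

(ii) For $\mathbb X=\ell^p$ with $1<p<\infty$, take $\mathbb V=\ell^q$, where $q=p/(p-1)$. Weakly null sequences satisfy $\|f+g_n\|^q-\|g_n\|^q\to\|f\|^q$. So ($\mathcal A3$) holds if $p<(m+1)/(m-1)$.

(iii) The dual of $L^p(0,1)$, $1<p<\infty$, is uniformly smooth of power $q=\min\{2,p/(p-1)\}$. By [23], $\|f+g\|^q\le\|f\|^q+j_f(g)+L\|g\|^q$ for a continuous linear functional $j_f$. So ($\mathcal A3$) holds for $m=2$ and $1<p<3$.

**Remark 4.1** Let $D$ be a free disposal set with $\varepsilon k_0+K\subset D\subset K$. The set of Benson efficient solutions relative to $D$, in the sense of [1] with one scenario, lies between $\mathrm{BEff}(\xi,0)$ and $\mathrm{BEff}(\xi,\varepsilon)$. Theorem 4.1 therefore also covers such sets $D$ as $\varepsilon\downarrow0$.

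## 5 Ill-posedness above the Critical Exponent

Throughout this section,
$$\frac{m+1}{m-1}<p<\infty,\qquad q:=\frac p{p-1}<\frac{m+1}2,\qquad d:=m-1.$$
Let $(e_j)$ be the unit vector basis of $\ell^p$, and let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. Let $(u_j,\gamma_j)_{j\ge1}$ be a sequence in $(\mathbb Q^d\cap\mathbb B)\times\{1,\frac12,\frac13,\dots\}$ that takes each value of this set infinitely often.

The basic piece is a round set with a dense family of spikes in independent directions. Nonsmooth norms of a related kind were constructed in [17]. In $\mathbb R\times\mathbb R^d\times\ell^p$, define
$$P_0:=\Big\{\big(\tfrac12|w|^2+\tfrac1p\|z\|^p,\ w,\ z\big):w\in\mathbb B,\ \|z\|\le\tfrac14\Big\},$$
$$P_j:=\Big\{\big(\tfrac12|u_j|^2+\tfrac1p\|z\|^p+\gamma_j,\ u_j,\ z+e_j\big):\|z\|\le\tfrac14,\ z_i=0\text{ for }i\ge j\Big\}.$$
Let $G$ be the closed convex hull of $\bigcup_{j\ge0}P_j$. It is weakly compact, and every $(t,w,z)\in G$ has $z_j\ge-\frac14$ for all $j$.

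For $u\in\mathbb B$ and $v\in\ell^q$, put
$$\Lambda_{u,v}(t,w,z):=\langle u,w\rangle+\langle v,z\rangle-t,$$
$$\beta_j(u,v):=v_j-\gamma_j-\tfrac12|u-u_j|^2-\tfrac1q\sum_{i\ge j}|v_i|^q.$$
If $\|v\|^{q-1}\le\frac14$, the equality case of Young's inequality gives
$$\max_{P_0}\Lambda_{u,v}=\tfrac12|u|^2+\tfrac1q\|v\|^q,\qquad\max_{P_j}\Lambda_{u,v}=\max_{P_0}\Lambda_{u,v}+\beta_j(u,v).\tag{7}$$

The next lemma shows that a small perturbation cannot make the spikes beat $P_0$ at every weight $u$. Its counting step is an $\ell^q$ version of a determinant argument from stochastic regression [15].

**Lemma 5.1** *For every nonempty open set $U\subset\mathbb B$ there is $\eta>0$ with the following property. If $t_j\in\mathbb R^m$ satisfy $\sum_j|t_j|^q\le\eta^q$, and $v(u):=(\langle t_j,(1,u)\rangle)_j$, then some $\bar u\in U$ satisfies $\beta_j(\bar u,v(\bar u))\le0$ for all $j$.*

*Proof* Let $\eta\le\frac12$. The positive constants $c,c',C$ below depend only on $m$ and $q$.

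Put $H_j:=\{u\in\mathbb B:\beta_j(u,v(u))>0\}$. If $H_j\ne\emptyset$, let $\delta_j:=\sup_{H_j}v_j\in(0,2\eta]$. Every $u\in H_j$ satisfies
$$|u-u_j|^2\le2\delta_j,\qquad\sum_{i\ge j}|v_i(u)|^q\le q\delta_j.\tag{8}$$

Fix $\delta\in(0,1]$. We estimate the size of $I_\delta:=\{j:H_j\neq\emptyset,\ \delta/2<\delta_j\le\delta\}$. Define norms $N_j$ on $\mathbb R^m$ and numbers $V_j$ by
$$N_j(a)^q:=|a|^q+\frac1\delta\sum_{i\ge j}|\langle t_i,a\rangle|^q,$$
$$V_j:=\int_{\mathbb R^m}e^{-N_j(a)^q}\,da=\Gamma\big(1+\tfrac mq\big)\operatorname{vol}\{N_j\le1\}.$$
The sequence $(V_j)$ is nondecreasing. Since $|a|^q\le N_j(a)^q\le(2/\delta)|a|^q$,
$$V_j\le(2/\delta)^{m/q}V_1\quad\text{for all }j.\tag{9}$$

Let $j\in I_\delta$, and choose $u\in H_j$ with $v_j(u)>\delta/2$. By (8), $N_j(1,u)\le C$. Hence the maximum $\rho$ of $\langle t_j,\cdot\rangle$ over $\{N_j\le1\}$ is at least $c\delta$. Let $a^*$ be a maximizer. On the set $a^*+\frac12\{N_j\le1\}$ we have $\langle t_j,\cdot\rangle\ge\rho/2$ and $N_j\le\frac32$. Using $e^s-1\ge s$, we obtain
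$$V_{j+1}-V_j\ge\frac1\delta\int_{\mathbb R^m}|\langle t_j,a\rangle|^qe^{-N_j(a)^q}\,da\ge c'\delta^{q-1}V_j.$$
Together with (9), this gives $\#I_\delta\le C\delta^{1-q}\log(2/\delta)$.

By (8), $\operatorname{vol}H_j\le C\delta^{d/2}$ for $j\in I_\delta$. Summing over $\delta=2^{1-l}\eta$ with $l\ge0$ yields
$$\operatorname{vol}\Big(\bigcup_jH_j\Big)\le C\sum_\delta\delta^{\frac{m+1}2-q}\log\frac2\delta.$$
The exponent is positive, so the right side tends to zero with $\eta$. For small $\eta$, it is less than $\operatorname{vol}U$. □

**Theorem 5.1** *Let $m\ge2$ and $(m+1)/(m-1)<p<\infty$. There is an equivalent norm on $\ell^p$ whose closed unit ball $\Omega$ has the following property. For every closed convex pointed cone $K\subset\mathbb R^m$ with nonempty interior, and every surjective $\theta\in\mathbb U$:*

(a) *the problem $\min_{x\in\Omega}\theta x$ is not Hausdorff well-posed;*

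(b) *there are $\theta_l\to\theta$ in $\mathbb U$ with $\liminf_l\operatorname{exc}(\mathrm{BEff}(\theta_l,0),\mathrm{BEff}(\theta,0))>0$.*

*Proof* *Step 1: The ball.* Let $(L_n)$ list a countable dense set of linear maps $\mathbb R\times\mathbb R^d\to\ell^p$, each infinitely often. Choose strictly increasing maps $\sigma_n:\mathbb N\to\mathbb N$ with disjoint ranges and $\sigma_n(1)\ge n$. Put
$$J_n(t,w,z):=L_n(t,w)+\sum_jz_je_{\sigma_n(j)},\qquad c_n:=\frac{2^{-n}}{1+\|L_n\|},$$
and let $\Omega$ consist of all points
$$x=x_0+\sum_nc_nJ_n(g_n-g_n'),\qquad\|x_0\|\le1,\quad g_n,g_n'\in G.\tag{10}$$
The series converges uniformly. So $\Omega$ is weakly compact, being a continuous image of a product of weakly compact sets. It is convex and symmetric and contains $B_{\ell^p}$. Hence it is the unit ball of an equivalent norm.

A point (10) minimizes a linear functional over $\Omega$ exactly when each summand minimizes it over its own range. The contributions of the maps $L_n$ to (10) add up to a point of a fixed norm compact set, whose coordinates tend to zero uniformly. Thus, for fixed $n$,
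$$x(\sigma_n(j))=x_0(\sigma_n(j))+c_n(z_j-z_j')+o(1)\qquad(j\to\infty),\tag{11}$$
uniformly over all representations (10). Here $x(i)$ is the $i$th coordinate of $x$, and $z,z'$ are the $\ell^p$-components of $g_n,g_n'$.

*Step 2: Choosing a summand.* Fix $K$ and a surjective $\theta$. Consider the linear maps $L:\mathbb R\times\mathbb R^d\to\ell^p$ such that $M:=\theta L$ is invertible and every $\tau\in\Delta$, viewed as a row vector, satisfies
$$\tau M=\kappa(\tau)\,(1,-u(\tau))\quad\text{with }\kappa(\tau)>0,\ |u(\tau)|<1.$$
These maps form an open set. It is nonempty: since $\theta$ is onto, we may take the first column of $M$ to be $k_0$ and the others to be small vectors completing a basis. Fix such an $L$ from our countable set.

The set $U:=\{u:(1,-u)M^{-1}\in K^\#\}$ is a nonempty open subset of $\mathbb B$. If $L_n=L$, then for all $\tau\in\Delta$,
$$-\tau\theta J_n=\kappa(\tau)\,\Lambda_{u(\tau),\,v(u(\tau))},\qquad\text{where }\ v_j(u):=-(1,-u)M^{-1}\theta e_{\sigma_n(j)}.\tag{12}$$
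We have $\sum_{i\ge n}|\theta e_i|^q\to0$. So we can fix $n$ with $L_n=L$ so large that Lemma 5.1 applies and $\|v(u)\|^{q-1}\le\frac14$ on $\mathbb B$. Let $\bar u\in U$ be given by that lemma, and let $\bar\tau\in K^\#\cap\Delta$ satisfy $u(\bar\tau)=\bar u$.

For each $l\in\mathbb N$, choose $j_l\ge l$ with
$$|u_{j_l}-\bar u|<\tfrac1l,\qquad\gamma_{j_l}=\tfrac1l,\qquad\sup_{\mathbb B}|v_{j_l}|\le\tfrac1{2l}.$$
This is possible because each pair $(u_j,\gamma_j)$ recurs infinitely often. Then
$$\beta_{j_l}(u,v(u))\le-\tfrac1{2l}\ \text{ for all }u\in\mathbb B,\qquad\beta_{j_l}(\bar u,v(\bar u))\to0.\tag{13}$$
Put $i_l:=\sigma_n(j_l)$.

*Step 3: Exact solutions have a small coordinate $i_l$.* For every $u\in\mathbb B$ and $(t,w,z)\in G$,
$$\Lambda_{u,v(u)}(t,w,z)+\tfrac1{2l}\big(z_{j_l}-\tfrac14\big)\le\max_G\Lambda_{u,v(u)}.$$
Indeed, this holds on $P_j$ for $j\ne j_l$, where $z_{j_l}\le\frac14$. It holds on $P_{j_l}$ by (7) and (13). It then passes to the closed convex hull. Consequently, every maximizer of $\Lambda_{u,v(u)}$ over $G$ has $z_{j_l}\le\frac14$.

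Let $x\in\mathrm{BEff}(\theta,0)$. By Lemma 2.1(a), it minimizes $\tau\theta$ over $\Omega$ for some $\tau\in\Delta$. By (12), any representation (10) of $x$ has $z_{j_l}-z'_{j_l}\le\frac12$. Moreover, $x_0$ minimizes $\tau\theta\ne0$ over $B_{\ell^p}$, so
$$|x_0(i)|=\big(|\tau\theta e_i|/\|\tau\theta\|\big)^{q-1}.$$
This tends to zero as $i\to\infty$, uniformly in $\tau\in\Delta$. By (11),
$$\limsup_l\ \sup\{x(i_l):x\in\mathrm{BEff}(\theta,0)\}\le c_n/2.\tag{14}$$

*Step 4: Approximate solutions have a large coordinate $i_l$.* Fix a minimizer of $\bar\tau\theta$ over $\Omega$ and a representation (10) of it. Replace $g_n$ by a maximizer of $\Lambda_{\bar u,v(\bar u)}$ over $P_{j_l}$, and call the resulting point $x^l$. Since $x_0$ and $g_n'$ are fixed, (11) gives $x^l(i_l)\to c_n$.

By (7) and the choice of $\bar u$, the maximum of $\Lambda_{\bar u,v(\bar u)}$ over $G$ equals its maximum over $P_0$. Hence, by (12) and (13),
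$$0<\varepsilon_l:=\bar\tau\theta x^l-\min_\Omega\bar\tau\theta=c_n\kappa(\bar\tau)\,|\beta_{j_l}(\bar u,v(\bar u))|\to0.$$
Lemma 2.1(b), with $\varphi=\bar\tau$, gives $x^l\in\mathrm{BEff}(\theta,\varepsilon_l)$. By (14),
$$\liminf_l\operatorname{dist}(x^l,\mathrm{BEff}(\theta,0))\ge c_n/2.$$
This proves (a).

For (b), put $\theta_lx:=\theta x-\sqrt{\varepsilon_l}\,x(i_l)k_0$, and let $y^l$ minimize $\bar\tau\theta_l$ over $\Omega$. Then $\theta_l\to\theta$ and $y^l\in\mathrm{BEff}(\theta_l,0)$. The inequalities $\bar\tau\theta_ly^l\le\bar\tau\theta_lx^l$ and $\bar\tau\theta x^l\le\bar\tau\theta y^l+\varepsilon_l$ give
$$y^l(i_l)\ge x^l(i_l)-\sqrt{\varepsilon_l}.$$
Now (14) proves (b). □

Surjective scenarios form an open dense subset of $\mathbb U$. Combining Theorems 4.1 and 5.1 with Example 4.1 therefore gives the following result.

**Corollary 5.1** *Let $m\ge2$ and $\mathbb X=\ell^p$, where $1\le p<\infty$ and $p\ne(m+1)/(m-1)$. The following are equivalent.*

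(a) *Every problem satisfying ($\mathcal A1$) and ($\mathcal A2$) is Hausdorff stable for a residual set of scenarios.*

(b) *Every such problem is Hausdorff well-posed for a dense set of scenarios.*

(c) *$p<(m+1)/(m-1)$.*

**Example 5.1** The set $\Omega$ of Theorem 5.1 can be placed in any space containing an isomorphic copy of $\ell^p$. The theorem then applies to the open dense set of scenarios whose restriction to that copy is onto. In particular, for two objectives in $L^p(0,1)$, generic well-posedness holds for all problems satisfying ($\mathcal A1$) and ($\mathcal A2$) when $1<p<3$, and fails for some such problem when $3<p<\infty$. In both ranges, Theorem 3.1 gives generic unique attainment.

## 6 Conclusions

We examined what remains of Stegall's principle when the whole Pareto front of a bounded convex problem in a separable Banach space is considered. Generic existence and uniqueness persist for any finite number of objectives, and they characterize the Radon–Nikodým property. Hausdorff well-posedness for exact Benson efficient solutions depends on both the space and the number of objectives. In $\ell^p$ it is generic below the exponent $(m+1)/(m-1)$, with no compactness assumption and no fixed tolerance. Above that exponent, it can fail for every linear objective of full rank on one feasible set.

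Our arguments do not decide well-posedness at the critical exponent itself, which includes three objectives in Hilbert space. Nonseparable spaces and unbounded problems are not treated.
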